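# Spontaneous Oscillations in Car-Sharing Systems with Reservation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a car-sharing system with reservation, a trip starts only if there is both a car at the origin and a free space at the destination. Large systems of this kind are evaluated through the equilibrium point of their mean-field limit. We show that this can give the wrong steady state when the stations are not all identical. In the clustered model of Fricker and Bourdais, with constant Poisson demand and exponential trip times, the equilibrium is always unique. Yet, for three clusters with any prescribed capacities, there is an open set of heavy-traffic parameters for which the stationary process converges, as the system grows, to a periodic orbit with a uniformly random phase. With a small fourth cluster of large stations, the equilibrium can predict that almost all stations of that cluster are empty or full when almost none are. Two clusters of unit capacity never oscillate. We also prove uniqueness of the equilibrium under double reservation, for every mean reservation time.

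## I. Introduction

### A. Context

Reserving a parking space spares the driver a search at the end of the trip. It also makes the departures from a station depend on the state of all the others. The invariant measure of the resulting network is not known explicitly.

The usual remedy is to let the number of stations grow. The empirical distribution of the stations then follows an ODE, and the equilibrium point of this ODE is taken as the steady state. We ask whether this last step is legitimate.

### B. Related works

For bike-sharing systems, which have no reservation, it is. The invariant measures concentrate at the equilibrium in the homogeneous model [4] and in the model with clusters of stations [5]. Fricker and Tibi [6] obtain asymptotic independence of the stations from a product form.

Fricker and Bourdais [1] introduced the model with reservation. For identical stations, they prove that the equilibrium is unique and base their performance analysis on it. They leave open the convergence of the ODE and of the invariant measures. They also propose the clustered model studied here.

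Bourdais, Fricker and Mohamed [2] prove the mean-field limit for homogeneous double reservation, and uniqueness of its equilibrium when the reservation time is small. Fayolle and Fricker [3] prove convergence of the homogeneous ODE for infinite capacity. They state the finite-capacity analogue with a sketch of proof.

In other mean-field models, a unique equilibrium can coexist with a limit cycle [7], [8], [9]. The closest queueing result is due to Rybko, Shlosman and Vladimirov [10], who construct a multiclass priority network whose mean-field limit oscillates from suitable initial states. They point out that a limit of the *invariant measures* different from the equilibrium would be the strongest kind of counterexample, and that paper does not provide one. We obtain a result of this stronger kind for car-sharing.

Our tools include Poincaré–Pontryagin averaging, Fenichel's invariant manifolds [11], and the comparison of exit probabilities of Freidlin and Wentzell [12].

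### C. Outline of the paper

Section II describes the model. Section III proves that the equilibrium is always unique (Theorem 1). It then constructs three-cluster systems in heavy traffic with an attracting periodic orbit (Theorem 2). In these systems, all but an arbitrarily small fraction of the stations are identical, and trips start in short bursts. Their stationary probability of being away from the orbit is exponentially small in the number of stations (Theorem 3).

Section IV draws the consequences for performance. Section V removes the restriction on the reservation time in [2], and Section VI concludes. Convergence in the exactly homogeneous model is not addressed.

## II. Stochastic Model

### A. Main Notations

| Symbol | Meaning |
|---|---|
| $N$, $M_N$ | Numbers of stations and of cars |
| $n_i$ | Limiting proportion of stations in cluster $i$ |
| $K_i$ | Capacity of a station of cluster $i$ |
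| $\bar K$ | Mean capacity $\sum_i n_iK_i$ |
| $s$ | Limit of $M_N/N$, with $0<s<\bar K$ |
| $\lambda_i$ | Arrival rate of users at a station of cluster $i$ |
| $p_i$ | Probability of choosing a destination in cluster $i$ |
| $1/\mu$ | Mean trip time |

There are finitely many clusters, and all parameters are positive.

### B. Model description

Users arrive at the stations according to independent Poisson processes. A user chooses cluster $j$ with probability $p_j$, and then a uniform station in it. If her origin has a car and her destination has a free space, she takes the car and reserves the space. Otherwise she is lost. After an exponential time with parameter $\mu$, she parks in the reserved space.

### C. The Empirical Measure Process

A station of cluster $i$ has state $(k,f)$ if it has $k$ cars and $f$ free spaces. It then has $l=K_i-k-f$ reserved spaces. Let $y_i^N(t)$ be the empirical distribution of the states in cluster $i$. The process $y^N=(y_i^N)_i$ is a finite irreducible Markov process, with invariant measure $\Pi^N$.

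Trips from a station to itself have a bounded total rate. Every other transition has a type $\ell$, which records whether it is a departure or a return, and the clusters and states of the stations involved. Type $\ell$ changes $y^N$ by $(v_\ell+o(1))/N$, at rate $N(q_\ell(y^N)+o(1))$. Each $q_\ell$ is a polynomial, and is positive when all coordinates are positive.

### D. Dynamical System

Define
$$A(y)=\sum_i n_i\lambda_i\,y_i(k>0),\qquad B(y)=\sum_i p_i\,y_i(f>0),$$
and put $\alpha_i=p_iA/n_i$ and $\beta_i=\lambda_iB$. Trips start at rate $J=AB$ per station. Let $L_{i,y}$ be the generator with transitions
$$(k,f)\to\begin{cases}(k+1,f)&\text{at rate }\mu l,\\ (k-1,f+1)&\text{at rate }\beta_i\mathbf 1_{k>0},\\ (k,f-1)&\text{at rate }\alpha_i\mathbf 1_{f>0}.\end{cases}$$
The mean-field ODE is
$$\dot y_i=y_iL_{i,y}.\tag{1}$$
We consider it on the polytope $\mathcal Y$ of families of distributions with $\sum_i n_i\mathbb E_{y_i}f=\bar K-s$. This polytope is forward invariant, and all states of $y^N$ are within $o(1)$ of it.

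We use the standard estimate for such processes [13]. For all $t_0,r>0$ there is $a>0$ such that, for large $N$ and every initial state,
$$\mathbb P\Big(\sup_{t\le t_0}|y^N(t)-y(t)|>r\Big)\le e^{-aN},\tag{2}$$
where $y$ solves (1) from the same initial state. In particular, every limit point of $(\Pi^N)$ is invariant under (1).

## III. Steady-State Behavior

### A. Existence and Uniqueness of the Equilibrium Point

**Theorem 1.** *For all parameters, (1) has exactly one equilibrium $\bar y$ in $\mathcal Y$.*

*Proof.* At an equilibrium, $A=0$ would force $s=0$, and $B=0$ would force $s=\bar K$. For $A,B>0$, a station is a closed cycle of three queues. Its invariant law has the product form [14]
$$\pi_i(k,f)\propto\beta_i^{-k}\alpha_i^{-f}\,\tau^l/l!,\qquad \tau=1/\mu.\tag{3}$$
Its throughput is $J_i=\alpha_i\pi_i(f>0)=\beta_i\pi_i(k>0)=\mathbb E_{\pi_i}l/\tau$.

Increasing $\alpha_i$ tilts (3) by a decreasing function of $f$. This strictly decreases $\pi_i(f>0)$ and $\mathbb Ef$. It also increases $\mathbb Ek$, because the conditional law of $k$ decreases stochastically with $f$. Indeed, the likelihood ratio between the conditional laws at $f+1$ and at $f$ is proportional to $K_i-f-k$. The symmetric statements hold for $\beta_i$.

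The equations $A=A(\pi)$ and $B=B(\pi)$ both read $g(A,B)=1$, where
$$g=\frac{\sum n_iJ_i}{AB}=\frac{\sum p_i\pi_i(f>0)}{B}=\frac{\sum n_i\lambda_i\pi_i(k>0)}{A}.$$
The last two expressions show that $g$ is strictly decreasing in each variable. On each ray $A=tB$, it decreases from $\infty$ to $0$. The solutions therefore form a continuous curve indexed by $t>0$, along which $A$ increases and $B$ decreases.

Along this curve, $\bar V=\sum n_i\mathbb E_{\pi_i}k$ strictly increases and $\bar F=\sum n_i\mathbb E_{\pi_i}f$ strictly decreases. Moreover, $A$ and $B$ are bounded, and
$$\bar V+\bar F+\tau AB=\bar K.\tag{4}$$
As $t\to0$ we have $A\to0$, so $(\bar V,\bar F)\to(0,\bar K)$. As $t\to\infty$ we have $B\to0$, so $(\bar V,\bar F)\to(\bar K,0)$. Exactly one value of $t$ gives $\bar F=\bar K-s$. ∎

### B. Oscillating Systems

Consider a smooth ODE and a closed polyhedron $\mathcal D$. Affine equality constraints are always used to eliminate coordinates. A *complete trajectory* is a bounded solution, defined for all $t\in\mathbb R$ and contained in $\mathcal D$.

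**Definition 1.** The system is *oscillating* if both of the following hold.

- The interior of $\mathcal D$ contains an unstable hyperbolic equilibrium $e$ and a hyperbolic attracting periodic orbit $\Gamma$.
- Every complete trajectory other than $e$ converges to $\Gamma$ as $t\to+\infty$.

**Theorem 2.** *Let $K_1,K_2,K_3\ge1$ and $\delta\in(0,1)$. There is a nonempty open set of parameters $(n_i,\lambda_i,p_i,\mu,s)$, with $n_1>1-\delta$, for which (1) is oscillating and its periodic solution $\gamma$ has the following properties.*

1. *For all $t$, $|A(\gamma(t))/A(\bar y)-1|<\delta$.*
2. *The ratios $B(\gamma(t))/B(\bar y)$ and $J(\gamma(t))/J(\bar y)$ have time averages within $\delta$ of $1$.*
3. *Both ratios are smaller than $\delta$ during a proportion greater than $1-\delta$ of the period.*

The mechanism is as follows. Cluster 2 is a reservoir of free spaces. When cars accumulate in cluster 1, more trips go to the reservoir, which frees spaces in cluster 1. Trips inside cluster 1 then become easier, and its stock of cars falls again. These two clusters form a weakly damped oscillator. Cluster 3 absorbs free spaces when trips resume and returns them later, which amplifies the oscillation.

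The proof has three steps. We pass to heavy traffic, let cluster 1 dominate, and analyze the resulting five-dimensional system globally. The next property lets us return from each limit.

**Property 1.**

*(i) Let a vector field depend smoothly on a parameter $\theta$, and let the inequalities defining $\mathcal D_\theta$ depend continuously on $\theta$. Suppose that the system is oscillating at $\theta_0$, with these inequalities strict on $e\cup\Gamma$. Suppose also that the complete trajectories for $\theta\ne\theta_0$ near $\theta_0$ lie in a common compact set. Then the system is oscillating near $\theta_0$. The equilibrium, the periodic solution and its period vary continuously.*

*(ii) Append to an oscillating system with state $x$ an equation $\dot z=M(x)z+m(x)$ that is exponentially stable along $e$ and along $\Gamma$. If the resulting constant and periodic solutions are interior to the enlarged domain, the enlarged system is oscillating.*

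*Proof.* (i) By hyperbolicity, $e$ and $\Gamma$ persist as $e_\theta$ and $\Gamma_\theta$. There are fixed open sets $O\ni e$ and $O'\supset\Gamma$ such that $e_\theta$ is the only complete trajectory inside $O$, and $O'$ lies in the basin of $\Gamma_\theta$.

If the claim fails along $\theta_j\to\theta_0$, there are complete trajectories that avoid $O'$ and, after a time shift, are outside $O$ at time $0$. A subsequence converges to a complete trajectory at $\theta_0$ with the same two properties. This is a contradiction.

(ii) The linearization is block triangular, and the new equation has only one bounded solution over $e$ and only one over $\Gamma$. If the projection of a complete trajectory converges to $\Gamma$, its $\omega$-limit set consists of complete trajectories over $\Gamma$. This set is therefore the lifted orbit. ∎

### C. Reduction to Five Dimensions

Fix positive numbers $\sigma_i,c_i,d_i$ with $\sum\sigma_i=1$. For small $h>0$, choose
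$$n_i=\frac{\bar K\sigma_i}{K_i},\qquad \mu=h,\qquad \lambda_ip_j=\frac{\sigma_j}{h\,c_iK_jd_j},\qquad s=\bar K\Big(1-h\sum_i\sigma_id_i\Big).\tag{5}$$
The normalizations $\sum n_i=\sum p_i=1$ determine all the parameters. Then $\alpha_i=X/d_i$ and $\beta_i=Y/c_i$, where
$$X=\sum_i\frac{\sigma_i\,y_i(k>0)}{hK_ic_i},\qquad Y=\sum_i\frac{\sigma_i\,y_i(f>0)}{hK_id_i}$$
are constant multiples of $A$ and $B$. The limit $h\to0$ leads to the system
$$c_i\dot\xi_i=1-\xi_iY,\qquad d_i\dot\eta_i=\xi_iY-\eta_iX,\qquad X=\sum\sigma_i\xi_i,\quad Y=\sum\sigma_i\eta_i.\tag{6}$$
Its domain is given by $\xi_i,\eta_i\ge0$ and $\sum\sigma_id_i(\eta_i-1)=0$. The point with all coordinates equal to $1$ is an equilibrium.

**Property 2.** *If (6) is oscillating, then so is (1) with parameters (5), for small $h$.*

*Proof.* Write $y_i(k,f)=h^{k+f}z_i(k,f)$. For $(k,f)\ne(0,0)$, omitting the index $i$,
$$\begin{aligned}\dot z(k,f)={}&(l+1)z(k-1,f)+\beta z(k+1,f-1)+h\alpha z(k,f+1)\\&-(hl+\beta\mathbf 1_{k>0}+\alpha\mathbf 1_{f>0})\,z(k,f).\end{aligned}\tag{7}$$
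Terms outside the state space are zero. Eliminate $z_i(0,0)$ by normalization and $z_1(0,1)$ by the fleet constraint. The resulting vector field is polynomial in $(z,h)$.

At $h=0$ we have $z_i(0,0)=1$, and the variables
$$\xi_i=\frac{z_i(1,0)}{K_ic_i},\qquad \eta_i=\frac{z_i(0,1)}{K_id_i}$$
solve (6). Order the remaining coordinates by $k+f$, and then by $f$. Along $e$ and $\Gamma$, they solve a triangular linear system with negative diagonal, whose bounded solution is positive. By Property 1(ii), the system at $h=0$ is oscillating.

It remains to bound the complete trajectories uniformly in $h>0$. The fleet constraint gives $\mathbb E_{y_i}f=O(h)$ and keeps $Y$ between two positive constants. The mean $m_i=\mathbb E_{y_i}k$ satisfies
$$\dot m_i=h\,\mathbb E_{y_i}l-\beta_i\,y_i(k>0),\qquad m_i/K_i\le y_i(k>0)\le m_i.$$
Hence $m_i\le Ch$. It follows that $\mathbb E_{y_i}l\ge1/2$, and then that $m_i\ge h/C$. Thus all the $\alpha_i$ and $\beta_i$ lie between positive constants.

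Let $z^*$ be the supremum of all coordinates along the trajectory. Induction in (7), in the order above, gives $z^*\le C(1+hz^*)$. Property 1(i) therefore applies. ∎

We next let cluster 1 dominate. Fix $c_1\ge\max(c_2,c_3)$, fix $d_2,d_3,w_2,w_3>0$, and put $w_1=1$. For small $\theta>0$, take
$$\sigma_i=\theta w_i/d_i\quad(i=2,3),\qquad \sigma_1=1-\sigma_2-\sigma_3,\qquad d_1=\theta/\sigma_1.$$
The constraint becomes $\sum w_i(\eta_i-1)=0$. Once $\eta_1$ is eliminated, (6) is polynomial in $\theta$. At $\theta=0$ we have $X=\xi_1$ and $Y=\eta_1$.

**Property 3.** *If the system at $\theta=0$ is oscillating, then so is (6) for small $\theta>0$.*

*Proof.* On a complete trajectory, for any $\theta\ge0$, the boundedness of $\xi_i$ forces $\int_{-\infty}^0Y=\infty$. Therefore
$$c_i\xi_i(t)=\int_0^\infty\exp\Big(-\frac1{c_i}\int_{t-\tau}^tY\Big)\,d\tau.\tag{8}$$
In particular, $c_i\xi_i\le c_1\xi_1\le c_1X/\sigma_1$. The $\eta_i$ are bounded by the constraint.

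For $\theta>0$, the function $S=\sum w_i(c_i\xi_i+d_i\eta_i)$ thus satisfies $S\le C(1+X)$, uniformly in $\theta$. It also satisfies $\dot S=(1-X)\sum w_i$. Hence $S\le2C$ on complete trajectories, and Property 1(i) applies. ∎

### D. Construction of the Periodic Orbit

In the system at $\theta=0$, choose
$$c_1=d_2=1/\varepsilon,\qquad c_2=\varepsilon,\qquad c_3=d_3=c,\qquad w_2=\varepsilon^{-2},\qquad w_3=\varepsilon b,\qquad b=\kappa/c.$$
We will take $\kappa$ large, then $c$ small, and then $\varepsilon$ small.

Write $X=1+\varepsilon u$, $\xi=\xi_2$, $\zeta=\xi_3$, $\eta=\eta_3$ and $W=Y-\xi$. The constraint gives $\eta_2=1-\varepsilon^2(Y-1)-\varepsilon^3b(\eta-1)$. The system becomes
$$\begin{gathered}\dot u=1-XY,\qquad \dot W=u-\varepsilon\Psi,\qquad \varepsilon\dot\xi=1-\xi Y,\\ c\dot\zeta=1-\zeta Y,\qquad c\dot\eta=\zeta Y-\eta X,\end{gathered}\tag{9}$$
where $\Psi=X(Y-1)+\varepsilon bX(\eta-1)+b\dot\eta$.

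Introduce the Volterra-type energy
$$E=\frac{X-1-\log X}{\varepsilon^2}+\frac{(Y-1)^2}{2}+\xi-1-\log\xi .$$
Since $\dot Y=(X-\xi Y)/\varepsilon-\varepsilon\Psi$, differentiation gives the exact identity
$$\dot E=-\varepsilon\Big[\frac{u^2}{X}+\frac{\dot\xi^2}{\xi}+(Y-1)\Psi\Big].\tag{10}$$
It yields the following global bound.

**Property 4.** *Fix $\kappa,c>0$. There is a constant $L$ such that, for all small $\varepsilon$, every complete trajectory of (9) visits*
$$\mathcal K=\{|u|\le L,\ \ 0\le Y,\xi,\zeta,\eta\le L\}$$
*at arbitrarily large negative times.*

*Proof.* See Appendix A. ∎

At $\varepsilon=0$ we have $\xi=1/Y$, and the first two equations of (9) become
$$\dot u=1-Y,\qquad \dot Y=\frac{uY^2}{1+Y^2}.\tag{11}$$
They conserve $E=u^2/2+\Phi(Y)$, where
$$\Phi(Y)=\tfrac12(Y-1)^2+1/Y-1+\log Y.$$
Put $v=\operatorname{sign}(Y-1)\sqrt{2\Phi(Y)}$. In the coordinates $(u,v)$, the flow $\varphi_t$ of (11) moves along the circles $E=\rho^2/2$, with smooth positive angular speed $(Y-1)/v$.

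The period $T(x)$ is thus a smooth function on the whole plane. Since $\varphi_t(x)=\varphi_{t-jT(x)}(x)$ for every integer $j$, all derivatives of $\varphi_t$ grow at most polynomially in $t$ on compact sets. The same holds for the flow $\tilde\varphi_t$ of the vector field (11) divided by $Y$.

Along (11), with $X=1$, the last two equations of (9) are linear and exponentially stable. Their periodic solution is
$$\zeta_c(x)=\int_0^\infty \frac{e^{-\tau}\,d\tau}{Y(\tilde\varphi_{-c\tau}x)},\qquad \frac{\eta_c(x)-1}{c}=-\int_0^\infty e^{-\tau}\,\dot\zeta_c(\varphi_{-c\tau}x)\,d\tau.\tag{12}$$
Both right-hand sides are smooth in $x$ and in $c\ge0$. At $c=0$ they equal $1/Y$ and $\dot Y/Y^2$.

Let $\oint$ denote integration over one period on the circle of radius $\rho$. In view of (10), define $I_c=\kappa G_c-D$, where
$$G_c(\rho)=\oint\dot Y\,\frac{\eta_c-1}{c}\,dt,\qquad D(\rho)=\oint\Big(u^2+\frac{\dot Y^2}{Y^3}+(Y-1)^2\Big)dt.$$
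The integrands vanish to second order at the origin. Hence $I_c(\rho)/\rho^2$ is smooth for $\rho,c\ge0$.

**Property 5.** *For every sufficiently large $\kappa$, and then every sufficiently small $c>0$, the function $I_c(\rho)/\rho^2$ is positive at $0$ and has exactly one zero $\rho_*$ in $(0,\infty)$. This zero is simple, and $\lim_{\kappa\to\infty}\lim_{c\to0}\rho_*=\infty$.*

*Proof.* See Appendix B. ∎

We use Fenichel's theorem [11] in the following form. Suppose that a sufficiently smooth family of ODEs reduces at $\varepsilon=0$ to $\dot x=F(x)$, $\dot z=H(x,z)$, with an invariant graph $z=z_0(x)$. Let $\Delta$ be a closed ball with a compact $F$-invariant neighborhood. Assume that, over this neighborhood, the derivative of the flow of $F$ grows at most polynomially, and the $z$-equation linearized along the graph is uniformly exponentially stable.

Then, for each finite $r$ and small $\varepsilon$, there is a locally invariant, normally attracting graph over $\Delta$, of class $C^r$ in $(x,\varepsilon)$. A trajectory starting at a small distance $d$ from it stays within $Cde^{-t/C}$ of some trajectory on the graph, as long as the latter remains over $\Delta$. The constants are uniform in $\varepsilon$.

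**Proposition 1.** *For $\kappa,c$ as in Property 5 and small $\varepsilon$, system (9) is oscillating. As $\varepsilon\to0$, its periodic solution converges to the solution of (11)–(12) of radius $\rho_*$.*

*Proof.* **Reduction to a surface.** First apply Fenichel's theorem in the time $t/\varepsilon$, with $z=\xi$ and $F=0$. The fast equation is $\xi'=1-\xi(W+\xi)$. Its positive root attracts all $\xi\ge0$ and has eigenvalue $-\sqrt{W^2+4}$. We obtain an invariant graph over an arbitrarily large ball in $(u,W,\zeta,\eta)$.

On this graph, in the time $t$, the system is a regular perturbation of (11) together with the linear equations for $(\zeta,\eta)$. Apply the theorem again, now to the graph (12). This gives an attracting surface $\mathcal S_\varepsilon$ over an arbitrarily large disc of the $(u,v)$ plane. By the tracking property, this surface contains the equilibrium.

**Dynamics on the surface.** In polar coordinates, the return map of the half-line $\{v=0,\ u=\rho\ge0\}$ has the form
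$$\rho\mapsto\rho+\varepsilon\rho R(\rho,\varepsilon),$$
where $R$ is $C^1$ up to $\rho=0$ and $\varepsilon=0$. The change of $E$ over one turn is therefore $\varepsilon\rho^2R(\rho,0)+o(\varepsilon)$. By (10) and an integration by parts, it is also $\varepsilon I_c(\rho)+o(\varepsilon)$. Thus $R(\rho,0)=I_c(\rho)/\rho^2$.

By Property 5, for small $\varepsilon$ the equilibrium is a hyperbolic source in $\mathcal S_\varepsilon$, and there is exactly one periodic orbit. This orbit is hyperbolic and attracts all points of a large forward-invariant disc of $\mathcal S_\varepsilon$, except the equilibrium. The normal directions contract. Hence the equilibrium is hyperbolic in the full space, and the orbit is hyperbolic and attracting there.

**Complete trajectories.** Choose the ball and the disc large in terms of $\mathcal K$. The limiting fast flow takes $\mathcal K$ uniformly to the first graph. The limiting slow flow takes bounded sets uniformly to the graph (12), without changing $\rho$.

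By continuous dependence and the tracking property, trajectories from $\mathcal K$ therefore approach the forward-invariant disc of $\mathcal S_\varepsilon$ at a uniform exponential rate. By Property 4, every complete trajectory lies in that disc. It is thus the equilibrium or converges to the periodic orbit. ∎

*Proof of Theorem 2.* Along (11), the polar angle of $(u,Y-1)$ increases at a speed of at least $Y^2/(1+Y^2)$. Hence, in one period and for every $y_0>0$,
$$\operatorname{Leb}\{t:Y(t)\ge y_0\}\le2\pi(1+y_0^{-2}).\tag{13}$$
The variable $u$ rises once from $-\rho$ to $\rho$. Its speed is at most $1$, and is at least $1/2$ while $Y<1/2$. So the period satisfies
$$2\rho\le T\le4\rho+10\pi.\tag{14}$$
The time average of $Y$ is $1$. For large $\rho$, (13) and (14) show that $Y<\delta/2$ during a proportion greater than $1-\delta/2$ of the period.

Choose $\kappa$ and $c$ so that $\rho_*$ is this large. Then choose $\varepsilon$, $\theta$ and $h$ small, in this order. By Proposition 1 and Properties 3 and 2, the ODE (1) is oscillating. We have $n_1>1-\delta$ because $\theta$ is small.

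Along the orbit, $A/A(\bar y)$ is uniformly close to $1$, and $B/B(\bar y)$ is uniformly close to the function $Y$ of (11). This gives the three stated properties. Property 1(i), applied on the compact domain $\mathcal Y$, shows that they hold on an open set of parameters. ∎

### E. Convergence of the Invariant Measures

The ODE has several invariant measures, including $\delta_{\bar y}$. We now determine which one the stochastic system selects.

**Theorem 3.** *Suppose that (1) is oscillating, with periodic solution $\gamma$, period $T$ and orbit $\Gamma$.*

1. *Every solution in $\mathcal Y$ converges to $\bar y$ or to $\Gamma$, and Lebesgue-almost every solution converges to $\Gamma$.*
2. *For every $r>0$ there is $a>0$ such that $\Pi^N(\operatorname{dist}(y,\Gamma)>r)\le e^{-aN}$ for large $N$.*
3. *The stationary process $y^N$ converges in distribution, on bounded time intervals, to $\gamma(\Theta+\cdot)$, where $\Theta$ is uniform on $[0,T]$.*

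*Proof.* An $\omega$-limit set consists of complete trajectories. It either equals $\{\bar y\}$ or meets the open basin of $\Gamma$. The stable set of an unstable hyperbolic equilibrium has measure zero. This proves the first claim.

For the second, let $O$ be the closed $r$-neighborhood of $\Gamma$, with $r$ small. Choose $t_0$ such that solutions in $\mathcal Y$ starting within $2r$ of $\Gamma$ are within $r/2$ of it at all times $t\ge t_0$. By (2), there is $a_0>0$ such that, for large $N$ and all $j\ge1$,
$$\mathbb P_y\big(y^N(jt_0)\notin O\big)\le je^{-a_0N},\qquad y\in O.\tag{15}$$

We show that entering $O$ is much more likely than leaving it. The vectors $v_\ell$ span the tangent space of $\mathcal Y$. Indeed, suppose that a linear form $\sum_i n_i\mathbb E_{y_i}\phi_i$ vanishes on all of them. Returns force $\phi_i$ to depend on $f$ only. Departures then force all the $\phi_i$ to be affine in $f$, with a common slope. The form is therefore constant on $\mathcal Y$.

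Since $\sum_\ell q_\ell(\bar y)v_\ell=0$ with positive coefficients, every tangent vector $w$ is a nonnegative combination of the $v_\ell$, with total weight at most $C|w|$.

Let $r'>0$ be small. Fix a point $z$ in the basin of $\Gamma$ with $|z-\bar y|<r'$. From any state within $2r'$ of $\bar y$, some sequence of at most $Cr'N$ prescribed transitions leads to within $o(1)$ of $z$.

Along this sequence, each prescribed type comes next with probability at least $a_1\in(0,1)$, and the total jump rate is at least $a_1N$. The constants $C$ and $a_1$ do not depend on $r'$. By Markov's inequality for the holding times, the sequence is completed within one time unit with probability at least $\frac12a_1^{Cr'N}$. Fix $r'$ so that $a_1^{Cr'}\ge e^{-a_0/2}$.

By the first claim and compactness, every solution comes within $r'$ of $\bar y$, or within $r/2$ of $\Gamma$, in a uniformly bounded time. Apply (2) before and after the prescribed sequence, and use the strong Markov property. This gives an integer $j$, independent of $N$, such that for large $N$ and every state $y$,
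$$\mathbb P_y\big(y^N(jt_0)\in O\big)\ge\tfrac14e^{-a_0N/2}.$$
In stationarity, the probabilities of entering and of leaving $O$ between times $0$ and $jt_0$ are equal. With (15), this gives $\Pi^N(O^c)\le4je^{-a_0N/2}$.

Every limit point of $(\Pi^N)$ is thus invariant under (1) and supported on $\Gamma$. It must be the law of $\gamma(\Theta)$. The third claim now follows from (2). ∎

For unit capacities, three clusters are necessary.

**Proposition 2.** *For two clusters with $K_1=K_2=1$, every solution of (1) in $\mathcal Y$ converges to $\bar y$, and $\Pi^N\to\delta_{\bar y}$.*

*Proof.* See Appendix C. ∎

## IV. System Performance

### A. Dependence between stations

In an oscillating system, Theorem 3 and exchangeability show that two stations of cluster $i$ have the limiting stationary law
$$\frac1T\int_0^T\gamma_i(t)\otimes\gamma_i(t)\,dt.$$
This is a product measure only if $\gamma_i$ is constant. Asymptotic independence therefore fails in at least one cluster.

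### B. Problematic stations

As in [1], a station is *problematic* if it has no car or no free space. Write $P_{b,i}(y)=y_i(k=0\text{ or }f=0)$. Within a cluster, the equilibrium can misjudge this metric by nearly the largest possible amount.

**Theorem 4.** *For every $\delta\in(0,1/4)$, there is a system with four clusters such that*
$$P_{b,4}(\bar y)>1-\delta,\qquad\text{whereas}\qquad\lim_{N\to\infty}\int P_{b,4}\,d\Pi^N<\delta.$$

*Proof.* Take a system from Theorem 2 with tolerance $\delta/4$, and write $\bar A=A(\bar y)$ and $\bar B=B(\bar y)$. Add a cluster with
$$n_4=\theta,\qquad p_4=\theta\Lambda/\bar A,\qquad \lambda_4=\Lambda/(\delta\bar B),$$
and renormalize the other $n_i$ and $p_i$.

At $\theta=0$, the new cluster does not affect the others. It follows the forward equation of a finite irreducible chain, with $\alpha_4=\Lambda A/\bar A$ and $\beta_4=\Lambda B/(\delta\bar B)$. By Property 1, the four-cluster system is oscillating for small $\theta\ge0$. By continuity and Theorem 3, it suffices to estimate $P_{b,4}$ at $\theta=0$, at the equilibrium and on average along the orbit.

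At the equilibrium, flow balance gives $\bar y_4(k>0)<\alpha_4/\beta_4=\delta$. This is the first inequality.

Along the orbit, first let $K_4=\infty$. Reservations form an infinite-server queue, so cars arrive as a Poisson process with rate between $\Lambda/2$ and $2\Lambda$. The average of $\beta_4$ exceeds $\Lambda/(2\delta)>2\Lambda$. The station therefore has a periodic stationary regime, in which it recurrently has neither cars nor reservations.

If $B(\gamma(t))<\delta\bar B/4$, then $\beta_4<\Lambda/4$ on some interval $[t-\tau,t]$. The number of cars at time $t$ is at least the number of arrivals minus the number of potential departures in that interval. It is thus positive with probability tending to $1$ as $\Lambda\to\infty$. Fix $\Lambda$ so that the time average of $\mathbb P(k=0)$ is below $\delta/2$.

Now drive a station of finite capacity $K_4$ with the same requests and trip times. It has no more cars or reservations than the infinite station, so it is empty whenever the latter is. At time $t$, it agrees with the infinite station and has a free space, unless at least $K_4$ reservation requests have arrived since the last such time. The probability of this event tends to $0$ as $K_4\to\infty$. This gives the second inequality. ∎

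## V. Extension to a Model with Double Reservation

With double reservation [1], [2], the user books both resources and collects the car after an exponential time with parameter $\nu$. In the mean-field description, a space is successively:

1. free;
2. reserved by a user who is not yet travelling;
3. reserved by a travelling user;
4. occupied by an available car;
5. occupied by a reserved car.

Stages 1 and 4 are single-server queues with rates $\alpha_i$ and $\beta_i$, defined as before. Stages 2, 3 and 5 are infinite-server queues with rates $\nu$, $\mu$ and $\nu$.

**Theorem 5.** *For every $\nu>0$, every finite family of clusters and every $s\in(0,\bar K)$, this model has exactly one mean-field equilibrium.*

*Proof.* As before, $A,B>0$ at an equilibrium. Summing the product form over the three infinite-server stages gives (3) with $\tau=1/\mu+2/\nu$. The curve of solutions in the proof of Theorem 1 is therefore available for this value of $\tau$.

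Cars are counted by stages 3, 4 and 5. Put $\omega=(1/\mu+1/\nu)/\tau\in(0,1)$. By (4),
$$s=\bar V+\Big(\frac1\mu+\frac1\nu\Big)AB=(1-\omega)\bar V+\omega(\bar K-\bar F).$$
Both $\bar V$ and $\bar K-\bar F$ increase strictly from $0$ to $\bar K$ along the curve. ∎

## VI. Conclusion and Future Work

The clustered model with reservation always has a unique product-form equilibrium, but this equilibrium need not describe the stationary regime. A small fraction of atypical stations can synchronize the whole network. The convergence results for clustered bike-sharing systems therefore have no general counterpart under reservation.

Our examples use heavy traffic and widely separated rates, and we do not claim that they match an existing system. It would be useful to know how much heterogeneity the equilibrium tolerates, and which regulation policies suppress the oscillations.

## VII. Appendices

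### A. Proof of Property 4

The $\alpha$-limit set of a complete trajectory carries an invariant probability measure $\mathbb P$. Write $\langle\cdot\rangle$ for its expectation. It suffices to find a point of its support at which $u,Y,\xi,\zeta,\eta$ are bounded by a constant depending only on $\kappa$ and $c$. Below, $C$ denotes such constants.

By (8), $X$ and $\xi$ are positive on the compact support, so $E$ is smooth there. Time derivatives of smooth functions have mean zero. Hence
$$\langle XY\rangle=\langle\xi Y\rangle=\langle\zeta Y\rangle=\langle\eta X\rangle=\langle\eta_2X\rangle=1.$$
Multiplying the constraint by $X$ and averaging then gives $\langle X\rangle=1$. Put
$$U=\langle u^2/X\rangle,\qquad Q=\langle X(Y-1)^2\rangle,\qquad H=\langle X\eta^2\rangle.$$
Then $\langle XY^2\rangle=1+Q$, $\langle1/X\rangle=1+\varepsilon^2U$ and $\langle|u|\rangle\le\sqrt U$.

**Bound on $U+Q$.** We have $\langle X(Y-1)(\eta-1)\rangle=\langle XY\eta\rangle-1\ge-1$ and $cY\dot\eta\ge-XY\eta$. Averaging (10) gives
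$$U+Q\le\varepsilon b+\frac bc\sqrt{(1+Q)H},\qquad\text{so that}\qquad U+Q\le C(1+H).\tag{16}$$

**Bound on $H$.** Averaging the derivative of $(\zeta+\eta)^2$ gives $H\le\langle\zeta\rangle+\langle\eta\rangle$. Since $2\eta\le X\eta^2+1/X$,
$$H\le2\langle\zeta\rangle+1+\varepsilon^2U.\tag{17}$$

**Bound on $\langle\zeta\rangle$.** Let $\Sigma(\tau)=\int_{-\tau}^0Y$. By (8), $c\zeta(0)=\int_0^\infty e^{-\Sigma(\tau)/c}\,d\tau$. The equation $\dot X=\varepsilon(1-XY)$ gives
$$X(0)\ge\big(X(-\tau)+\varepsilon\tau\big)e^{-\varepsilon\Sigma(\tau)}.$$
Whenever $u(-\tau)\ge-\tau/2$, it follows that
$$e^{-\Sigma(\tau)/c}\le\Big(\frac{X(0)}{1+\varepsilon\tau/2}\Big)^{1/(c\varepsilon)}.$$
For $c\varepsilon\le1/2$, the integral of the right-hand side over $\tau\ge2u^+(0)$ is at most $4c\max(1,X(0))$.

The remaining values of $\tau$ satisfy $\tau<2u^+(0)$ or $u(-\tau)<-\tau/2$. By stationarity, they form a set of mean length at most $2\langle|u|\rangle$. On this set we bound the integrand by $1$. Therefore
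$$c\langle\zeta\rangle\le2\sqrt U+8c.\tag{18}$$

Combining (16)–(18) gives $U+Q\le C(1+\sqrt U+\varepsilon^2U)$. For small $\varepsilon$, the quantities $U$, $Q$ and $\langle\zeta\rangle$ are thus bounded by $C$.

**Choice of the point.** Let $\tilde{\mathbb P}$ be the probability measure with density $X$ with respect to $\mathbb P$. The Paley–Zygmund inequality gives $\tilde{\mathbb P}(Y\ge1/2)\ge1/(4(1+Q))$. For $\varepsilon\le1/M$, Markov's inequality gives
$$\tilde{\mathbb P}(|u|>M)\le\frac{4U}{M^2},\qquad \tilde{\mathbb P}(Y+\eta>M)\le\frac2M,$$
$$\tilde{\mathbb P}\big(|u|\le M,\ \zeta+\xi Y>M\big)\le\frac{2(\langle\zeta\rangle+1)}{M}.$$
For a large constant $M$, some point of the support therefore has $|u|,Y,\zeta,\eta\le M$ and $\xi\le2M$. Take $L=3M$. ∎

### B. Proof of Property 5

**The case $c=0$.** We use (11) and the identity $\oint(Y-1)^2dt=\oint u\,dY$. They give
$$I_0(\rho)=\oint u\Big[\frac{\kappa}{1+Y^2}-2-\frac1{Y^2}-\frac1{Y(1+Y^2)}\Big]dY.$$
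The bracket equals $(\kappa-7)/2$ at $Y=1$. So $I_0/\rho^2$ is positive at $0$ when $\kappa>7$.

Let $Y_-(\phi)<1<Y_+(\phi)$ be the solutions of $\Phi(Y)=\phi$. Since $\Phi'(Y)=(Y-1)(1+Y^{-2})$, a change of variable gives, with $E=\rho^2/2$,
$$I_0=2\sqrt2\int_0^E\sqrt{E-\phi}\,\big(\kappa g_1(\phi)-g_2(\phi)\big)\,d\phi,$$
where
$$g_1=\sum_{Y=Y_\pm}\frac{Y^2}{|Y-1|(1+Y^2)^2},\qquad g_2=\sum_{Y=Y_\pm}\frac1{|Y-1|}\Big[1+\frac{Y^2}{1+Y^2}+\frac{Y}{(1+Y^2)^2}\Big].$$
The ratio $g_1/g_2$ is positive and continuous, and tends to $1/7$ at $0$.

As $\phi\to\infty$, we have $Y_+\sim\sqrt{2\phi}$, $Y_+'\sim1/Y_+$, $Y_-\sim1/\phi$ and $Y_-'\sim-Y_-^2$. Hence
$$g_1\sim(2\phi)^{-3/2},\qquad g_1'/g_1\sim-\frac{3}{2\phi},\qquad g_2\to1,\qquad g_2'=O(\phi^{-3/2}).$$
Thus $g_1/g_2$ eventually decreases strictly to $0$. For large $\kappa$, the function $\kappa g_1-g_2$ changes sign exactly once, from positive to negative, at a point $\phi_\kappa$. This point tends to infinity with $\kappa$.

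It follows that $I_0>0$ for $0<E\le\phi_\kappa$. For $E>\phi_\kappa$, the derivative in $E$ of $(E-\phi)/(E-\phi_\kappa)$ has the sign of $\phi-\phi_\kappa$. Therefore $I_0/\sqrt{E-\phi_\kappa}$ has a strictly negative derivative. It tends to $-\infty$, because $\kappa g_1-g_2\to-1$. So $I_0$ has exactly one positive zero, which is simple and exceeds $\sqrt{2\phi_\kappa}$.

**Large radii.** By smoothness in $c$, this description persists on any bounded interval of radii for small $c$. It remains to show that $I_c(\rho)<0$ for large $\rho$, uniformly in $c>0$.

Since $\dot u\le1$, we have $D(\rho)\ge\oint u^2dt\ge2\rho^3/3$. It thus suffices to prove that
$$\limsup_{\rho\to\infty}\ \rho^{-3}\sup_{c>0}G_c(\rho)\le0.\tag{19}$$
Write $\zeta=\zeta_c$, $\eta=\eta_c$ and $\Omega=\zeta Y$. These functions are positive, and $G_c=c^{-1}\oint\dot Y\eta\,dt$. Also $|\dot Y|\le\rho\min(1,Y)^2$ and $Y\le1+\rho$. Fix $M\ge1$ and distinguish three cases.

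*Case $c\rho\le1/2$.* We have
$$\dot\Omega=Y\Big[\frac{1-\Omega}{c}+\frac{\Omega u}{1+Y^2}\Big].$$
At an extremum of $\Omega$, this gives $|\Omega-1|\le c\rho\,\Omega$. Hence $|\Omega-1|\le2c\rho$ everywhere. The same bound holds for $\eta$, which is an average of past values of $\Omega$. The total variation of $Y$ over a period is at most $2(1+\rho)$, so $G_c\le4\rho(1+\rho)$.

*Case $1/2\le c\rho\le M$.* Let $\psi=\min(1,Y)^{1/(2M)}$. Then $c|\dot\psi|\le\frac12\psi\min(1,Y)$ almost everywhere. Integration by parts gives
$$\oint\psi(\Omega-1)=c\oint\dot\psi\,\zeta\le\frac12\oint\psi\Omega,\qquad \oint\psi(\eta-\Omega)=c\oint\dot\psi\,\eta\le\frac12\oint\psi\eta.$$
Thus $\oint\psi\eta\le4\oint\psi$. Since $|\dot Y|\le\rho\psi$ and $1/c\le2\rho$, we get $G_c\le8\rho^2\oint\psi$. By (13) and (14), $\oint\psi=o(\rho)$ for fixed $M$.

*Case $c\rho\ge M$.* Since $\oint\eta=T$, we have $G_c\le\rho T/c\le\rho^2T/M$.

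By (14), the left-hand side of (19) is at most $4/M$. Let $M\to\infty$. ∎

### C. Proof of Proposition 2

It suffices to show that $\bar y$ is the only complete trajectory. Indeed, $\omega$-limit sets and supports of invariant measures consist of complete trajectories.

Put $x_i=n_iy_i(1,0)$, $f_i=n_iy_i(0,1)$ and $r_i=p_i/n_i$. Number the clusters so that $r=r_1-r_2\ge0$. Bars denote equilibrium values. With $v=f_1-\bar f_1=\bar f_2-f_2$ and $k_i=\mu+\lambda_i\bar B$, the ODE is
$$\begin{aligned}\dot x_1&=-k_1(x_1-\bar x_1)-(\mu+\lambda_1rx_1)v,\\ \dot x_2&=-k_2(x_2-\bar x_2)+(\mu-\lambda_2rx_2)v,\\ \dot v&=\lambda_1r_2x_1f_2-\lambda_2r_1x_2f_1.\end{aligned}$$
We work on the closure of a complete trajectory. There $f_2>0$. Otherwise $\dot f_2=0$ would force $x_2=0$, and then $\dot x_2=\mu n_2>0$, so that $x_2$ would be negative just before.

Define $L_0(v)$ and $L_1(x_1)$ by
$$L_0'=\frac{v}{\lambda_1r_2\bar x_1f_2},\qquad L_1'=\frac{x_1/\bar x_1-1}{\mu+\lambda_1rx_1}.$$
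Then
$$\dot L_0+\dot L_1=-\frac{k_1(x_1-\bar x_1)^2}{\bar x_1(\mu+\lambda_1rx_1)}-S(x_2,v),\qquad S=v\Big(\frac{x_2f_1\bar f_2}{\bar x_2\bar f_1f_2}-1\Big).$$
The function $S$ is convex in $v$.

The variable $x_2$ relaxes towards $\hat x(v)=\mu(n_2-f_2)/(\mu+\lambda_2B)$. It therefore lies in the image under $\hat x$ of the closed range of $v$. The function $\hat x(v)f_1/f_2$ is increasing, as the product of $\mu(n_2-f_2)/f_2$ and $f_1/(\mu+\lambda_2B)$. Hence $S(\hat x(v),v)\ge0$.

If $\hat x$ is constant, put $L_2=0$. Otherwise $\hat x$ is strictly monotone, and we put $\hat v=\hat x^{-1}(x_2)$. Then $\dot x_2=(\mu-\lambda_2rx_2)(v-\hat v)$, and the first factor cannot vanish because $\hat x$ is not constant. Define $L_2(x_2)$ by
$$L_2'=\frac{\partial_vS(x_2,\hat v)}{\mu-\lambda_2rx_2}.$$
Convexity gives $S(x_2,v)\ge S(x_2,\hat v)+\dot L_2\ge\dot L_2$.

In both cases, $L=L_0+L_1+L_2$ is nonincreasing. It is constant along a trajectory only if $x_1\equiv\bar x_1$, which forces $v\equiv0$ and $x_2\equiv\bar x_2$. Both limit sets of the complete trajectory are therefore $\{\bar y\}$. So $L$ is constant along it, and the trajectory is $\bar y$. ∎
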